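# Sharp Outlier Thresholds for ℓ₁ Minimization with ReLU and Leaky ReLU Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal produced by a $d$-layer Gaussian generator with latent dimension $k$ when some observations are corrupted adversarially. Yi, Gao, Wang, Wu and Xu proved that $\ell_1$ minimization corrects an unspecified positive fraction of outliers if every layer expands. For ReLU, their guarantee concerns one latent vector fixed in advance. We determine the optimal fraction. It is an explicit function $\rho^*(h)$ of the negative slope $h$ of the activation, with $\rho^*(0)\approx0.1195$ for ReLU and $\rho^*(1)\approx0.2390$. Below it, all signals are recovered simultaneously, and the layers need not expand. Above it, recovery fails even for a prescribed signal. For hidden layers of any common width, $O(\varepsilon^{-2}k\log 2d)$ observations suffice to come within $\varepsilon$ of the threshold. For wide nonlinear networks, this is optimal jointly in $\varepsilon$, $k$ and $d$. The results also hold for Gaussian compressed measurements, with threshold $\rho^*(1)$.

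## 1. Introduction

In the outlier detection problem, one observes $y=Mx+e$, where $M$ is known and $e$ is sparse but otherwise arbitrary. The task is to find both $x$ and $e$. When the signal is the output $x=G(z_0)$ of a generative network, a natural decoder minimizes $\|MG(z)-y\|_1$ over the latent vector $z$. We ask how many outliers this decoder can correct.

For linear Gaussian encoders, Candès and Tao [2] proved that a constant fraction is correctable. Dwork, McSherry and Talwar [6] found the limiting fraction $0.239$, and Karmalkar and Price [11] extended it to sparse signals. Huang, Li and Xu [9] obtained the corresponding thresholds for phase retrieval, with a sample size proportional to $\varepsilon^{-4}$ at distance $\varepsilon$ from the threshold. For one ReLU layer with outliers, Mazumdar and Rawat [14] gave error bounds for a Lasso-type estimator.

With deep generators, the usual bound on the number of Gaussian measurements is $kd$ times a logarithm of the width. See Bora et al. [1], the robust estimator of Jalal et al. [10], and the recent refinement of Scott, Plan and Yılmaz [15]. For worst-case weights, a nearly linear dependence on depth is necessary [12].

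The closest work is that of Yi, Gao, Wang, Wu and Xu [17]. Their two main theorems take $M=I$, Gaussian weights and biases, and widths that grow by a constant factor at every layer. For leaky ReLU, some positive fraction of outliers is correctable for all $z_0$. For ReLU, the same holds for a fixed $z_0$, provided the growth factors are large. Neither theorem identifies the fraction or gives a converse.

Our contributions are the following.

1. We find the sharp fraction $\rho^*(h)$ for every slope $h\in[0,1]$. The guarantee is uniform in $z_0$, including for ReLU, and allows arbitrary hidden widths (Theorem 1).
2. We find the rate at which this fraction is approached. For wide nonlinear networks of equal hidden widths and $m$ observations, the largest correctable fraction is $\rho^*-\Theta\big(\sqrt{k\log(2d)/m}\big)$ (Theorems 1 and 10).
3. We cover compressed Gaussian measurements. The constant there is that of [6]; the new part is the optimal sample size $\varepsilon^{-2}k\log 2d$.

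Together with Corollary 6 and Theorem 13, these results contain both main theorems of [17]. Like those theorems, they concern the global minimizer and make no claim about running time.

Section 2 fixes the model. Section 3 proves the main theorem, using a covering estimate established in Section 4. Section 5 proves optimality of the rate, and Section 6 treats leaky ReLU with little redundancy. Two concentration lemmas are proved in the Appendix.

**Notations.** We write $|x|$ for the Euclidean norm, and $x_K$ for $x$ with its entries outside $K$ set to zero. The least number of balls of radius $\gamma$ covering $S$ is $\mathcal N(S,\gamma)$. For independent standard Gaussian vectors $g,g_1,\dots,g_m$, put $Pf=\mathbb Ef(g)$ and $P_mf=m^{-1}\sum_jf(g_j)$. Positive constants $c,C$ may change between occurrences. They are absolute, except that $c_h,C_h$ may depend on $h$.

## 2. Problem Statement

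For $h\in[0,1]$, let $\sigma_h(s)=\max(s,hs)$. Put $\sigma_h'(s)=1$ for $s>0$ and $\sigma_h'(s)=h$ otherwise. The generator $G=G_d$ is defined by
$$G_0(z)=z,\qquad G_i(z)=\sigma_h(H_iG_{i-1}(z)+\delta_i)\in\mathbb R^{n_i},$$
where $n_0=k$ and $n_d=n$. All weights and biases are independent $N(0,1)$ variables. Given $y=MG(z_0)+e\in\mathbb R^m$, we solve
$$\min_{z\in\mathbb R^k}\|MG(z)-y\|_1. \tag{1}$$

We consider two observation models.

* **Direct observations**, as in the main theorems of [17]. Here $M=I$ and $m=n$. Set $L=d-1$ and $\nu=h$.
* **Compressed observations.** Here $M$ is an independent standard Gaussian $m\times n$ matrix. Set $L=d$ and $\nu=1$.

In both models,
$$MG(z)-MG(z_0)=\sigma_\nu\big(W(G_L(z),1)\big)-\sigma_\nu\big(W(G_L(z_0),1)\big), \tag{2}$$
where $W$ has standard Gaussian rows $g_1,\dots,g_m$ and is independent of the first $L$ layers. In the compressed model, $W$ is $M$ with a dummy column appended.

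We say that (1) **corrects $l$ outliers** if, for every $z_0$ and every $e$ with $\|e\|_0\le l$, its set of minimizers is $\{z:G_L(z)=G_L(z_0)\}$. Every minimizer then yields the true signal and the true outlier vector. If $G_L$ is injective, the only minimizer is $z_0$.

We say that (1) **fails at $z_0$ with $l$ outliers** if, for some $e$ with $\|e\|_0\le l$, the point $z_0$ is not even a local minimizer.

### 2.1 The threshold and the effective dimension

Let $Y=|\sigma_\nu(g_0)|$ with $g_0\sim N(0,1)$. Define $\tau>0$ and $\rho^*=\rho^*(\nu)$ by
$$\mathbb E[Y;Y>\tau]=\tfrac12\mathbb EY,\qquad \rho^*=\mathbb P(Y>\tau).$$
With $\bar\Phi$ denoting the Gaussian upper tail, this reads
$$e^{-\tau^2/2}+\nu e^{-\tau^2/(2\nu^2)}=\frac{1+\nu}2,\qquad \rho^*(\nu)=\bar\Phi(\tau)+\bar\Phi(\tau/\nu).$$
The second summands are zero when $\nu=0$. For example,
$$\rho^*(0)=\bar\Phi(\sqrt{2\log2})\approx0.1195,\qquad \rho^*(0.2)\approx0.156,\qquad \rho^*(1)=2\rho^*(0).$$
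For every $\nu$, we have $0.19<\frac12\mathbb EY\le\tau\le\sqrt{2\log 2}$. On $[0.1,2]$, the density of $Y$ lies between two positive absolute constants.

Let $\omega_-$ and $\omega_+$ be the smallest and largest of the numbers $\max(1,n_i/k)$, $1\le i\le L$. Set both to $1$ if $L=0$. Define
$$\Lambda=2d\omega_+,\qquad b=\frac{\log(2d\omega_+)}{\log(2d\omega_-)},\qquad D=\min\{n_L,\ k\log\Lambda,\ bk\log(2bd)\}.$$
The number $b\ge1$ measures the imbalance of the widths on a logarithmic scale. If $n_1=\dots=n_L$, then $b=1$ and $D\le k\log 2d$, whatever the common width is. More generally, $D=O(k\log2d)$ whenever $\omega_+$ is bounded by a fixed polynomial in $d$ and $\omega_-$.

### 2.2 Preliminaries

Besides Hoeffding's inequality and volume bounds for nets, we use the following standard facts [16].

**(F1) Bernstein.** If $P|f|^i\le vC^ii!$ for all integers $i\ge2$, then $|P_mf-Pf|\le C'(\sqrt{vt/m}+t/m)$ with probability at least $1-2e^{-t}$.

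**(F2) Chevet, Dudley and Gaussian concentration.** If $T$ lies in the centered ball of radius $r$, then with probability at least $1-e^{-t}$,
$$\sup_{x\in T}|Wx|\le C\Big(r\sqrt{m+t}+\int_0^r\sqrt{\log\mathcal N(T,\gamma)}\,d\gamma\Big).$$

**(F3) Covariance and VC bounds.** In dimension $p$, suppose $p+t\le m$. With probability at least $1-Ce^{-t}$, we have $|P_mf-Pf|\le C\sqrt{(p+t)/m}$ for all $f(g)=(g\cdot v)^2$ with $|v|\le1$, and for all indicators of Boolean combinations of ten halfspaces.

**(F4) Sudakov.** The maximum of $e^q$ centered jointly Gaussian variables with mutual $L^2$ distances at least $r$ has expectation at least $cr\sqrt q$.

**(F5) Dvoretzky–Kiefer–Wolfowitz.** An empirical distribution function based on $m$ independent samples has uniform error greater than $s$ with probability at most $2e^{-2ms^2}$.

**(F6) Efron–Stein.** If $Z_j'$ is obtained from $Z$ by resampling its $j$th independent input, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j')_+^2$.

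## 3. Recovery Guarantees Using ℓ₁ Minimization for ReLU and Leaky ReLU Activations

**Theorem 1 (main theorem).** *Consider either observation model, with any slope $h\in[0,1]$, any depth and any widths. Let $0<\varepsilon<\rho^*=\rho^*(\nu)$.*

*(a) If $m\ge C\varepsilon^{-2}D$, then with probability at least $1-Ce^{-c\varepsilon^2m}$, problem (1) corrects $(\rho^*-\varepsilon)m$ outliers. More precisely, for all $z,z_0$ and all $K$ with $|K|\le(\rho^*-\varepsilon)m$, the vector $\Delta=MG(z)-MG(z_0)$ satisfies*
$$\|\Delta_{K^c}\|_1-\|\Delta_K\|_1\ \ge\ \tau\varepsilon m\,|G_L(z)-G_L(z_0)|. \tag{3}$$

*(b) For each fixed $z_0$, problem (1) fails at $z_0$ with $(\rho^*+\varepsilon)m$ outliers, with probability at least $1-Ce^{-c\varepsilon^2m}-\mathbf 1_{\{h=0\}}\sum_{i=1}^L2^{-n_i}$.*

**Remark.** Suppose $y$ also contains dense noise $\xi$. By (3) and the triangle inequality, every $z$ whose loss is at most that of $z_0$ satisfies $|G_L(z)-G_L(z_0)|\le2\|\xi\|_1/(\tau\varepsilon m)$.

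The proof has three steps. We first bound the left side of (3) by an empirical sum of a concave function. A reflection argument then shows that infinitesimally close pairs minimize the mean of this function. Finally, we control the empirical sum uniformly over all pairs.

Put
$$\psi(s)=\tau-|s-\tau|=s-2(s-\tau)_+ .$$
This function is concave and $1$-Lipschitz, with $\psi(0)=0$. The definition of $\tau$ gives $\mathbb E\psi(Y)=2\tau\rho^*$.

The first part of the next lemma is the recovery condition used in [17]. The last part is a form of the usual variational formula for a sum of largest entries.

**Lemma 2.** *Let $\Delta\in\mathbb R^m$ and $K\subseteq\{1,\dots,m\}$.*

*(a) If $e$ is supported in $K$, then $\|\Delta-e\|_1-\|e\|_1\ge\|\Delta_{K^c}\|_1-\|\Delta_K\|_1$.*

*(b) Suppose $MG$ is affine near $z_0$ and $\Delta$ is one of its directional derivatives there. If $\|\Delta_{K^c}\|_1<\|\Delta_K\|_1$, then (1) fails at $z_0$ with $|K|$ outliers.*

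*(c) For $X\in[0,\infty)^m$ and $K_\tau=\{j:X_j>\tau\}$,*
$$\sum_{j\notin K}X_j-\sum_{j\in K}X_j=\sum_j\psi(X_j)-2\tau|K|+2\sum_{j\in K\triangle K_\tau}|X_j-\tau|. \tag{4}$$

*Proof.* Part (a) is the triangle inequality on $K$. For (b), take $e=\Delta_K$. A small step $s>0$ in the given direction has loss $(1-s)\|\Delta_K\|_1+s\|\Delta_{K^c}\|_1<\|e\|_1$. For (c), write the left side as $\sum_jX_j-2\sum_{j\in K}(X_j-\tau)-2\tau|K|$, and use
$$\sum_j(X_j-\tau)_+-\sum_{j\in K}(X_j-\tau)=\sum_{j\in K\triangle K_\tau}|X_j-\tau|.\qquad\blacksquare$$

**Lemma 3 (reflection).** *For $u\ne v$, let*
$$X_{u,v}(g)=\frac{|\sigma_\nu(g\cdot v)-\sigma_\nu(g\cdot u)|}{|v-u|}.$$
*Then $\mathbb E\psi(X_{u,v})\ge2\tau\rho^*$. Moreover, if $u\neq0$ and $|w|=1$, then $\sigma_\nu'(g\cdot u)|g\cdot w|$ has the law of $Y$.*

*Proof.* Put $\beta=|g\cdot(v-u)|/|v-u|$. Both $X_{u,v}(g)$ and $X_{u,v}(-g)$ lie in $[\nu\beta,\beta]$. Since $\sigma_\nu$ is nondecreasing and $\sigma_\nu(s)-\sigma_\nu(-s)=(1+\nu)s$, their sum is $(1+\nu)\beta$. Concavity therefore gives
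$$\psi(X_{u,v}(g))+\psi(X_{u,v}(-g))\ge\psi(\nu\beta)+\psi(\beta).$$
The right side has expectation $2\mathbb E\psi(Y)$, which proves the first claim.

The reflection $g\mapsto-g$ preserves $|g\cdot w|$ and reverses the sign of $g\cdot u$. That sign is thus uniform and independent of $|g\cdot w|$, which proves the second claim. ∎

To treat pairs at all distances together, define
$$Q(\alpha,\beta,r)=\frac{\sigma_\nu(\alpha+r\beta)-\sigma_\nu(\alpha)}{r},\qquad r>0.$$

**Lemma 4.** *Let $S$ be a fixed subset of the unit sphere with $\log\mathcal N(S,\gamma)\le q\log(2/\gamma)$ for all $0<\gamma\le1$, where $1\le q\le m/4$. For $p=(a,w,r)\in S\times S\times(0,2]$, put $f_p(g)=\psi(|Q(g\cdot a,g\cdot w,r)|)$. With probability at least $1-Ce^{-q}$,*
$$\sup_p|P_mf_p-Pf_p|\le C\sqrt{q/m}.$$

The proof is in Appendix A.1.

We apply this lemma to the secants of a homogeneous version of the network. Let $W_i=[H_i\ \ \delta_i]$ and $\kappa_i=\sqrt{(1+h^2)n_i/2}$. For $x\in\mathbb R^{k+1}$, define
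$$u_0(x)=x,\qquad u_i(x)=\Big(\frac{\sigma_h(W_iu_{i-1}(x))}{\kappa_i},\ \frac{x_{k+1}}{\kappa_1\cdots\kappa_i}\Big).$$
These maps are positively homogeneous, and $u_i(z,1)=(G_i(z),1)/(\kappa_1\cdots\kappa_i)$. Let
$$S=\Big\{\frac{u_L(x)-u_L(x')}{|u_L(x)-u_L(x')|}:\ u_L(x)\ne u_L(x')\Big\}.$$

**Theorem 5.** *For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\log\mathcal N(S,\gamma)\le C(D+t)\log(2/\gamma)\qquad\text{for all }0<\gamma\le1.$$

We prove Theorem 5 in Section 4 and first deduce the main theorem.

*Proof (of Theorem 1).* (a) Apply Theorem 5 with $t=c\varepsilon^2m$. Condition on the first $L$ layers, and apply Lemma 4 with $q=C(D+t)$. If $c$ is small and the constant in the hypothesis on $m$ is large, the uniform deviation is at most $\tau\varepsilon$.

If $G_L(z)=G_L(z_0)$, then (3) is trivial. Otherwise, label $u_L(z,1)$ and $u_L(z_0,1)$ as $u,v$ so that $|u|\ge|v|$, and put
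$$a=\frac u{|u|},\qquad w=\frac{v-u}{|v-u|},\qquad r=\frac{|v-u|}{|u|}\le2.$$
Both $a$ and $w$ belong to $S$, since $u_L(0)=0$. By homogeneity, $X_{u,v}(g)=|Q(g\cdot a,g\cdot w,r)|$. By (2),
$$|\Delta_j|=|G_L(z)-G_L(z_0)|\,X_{u,v}(g_j).$$
Lemmas 3 and 4 give $P_m\psi(X_{u,v})\ge2\tau\rho^*-\tau\varepsilon$. Hence (4) yields
$$\sum_{j\notin K}X_{u,v}(g_j)-\sum_{j\in K}X_{u,v}(g_j)\ge m\big(2\tau\rho^*-\tau\varepsilon-2\tau(\rho^*-\varepsilon)\big)=\tau\varepsilon m.$$
This is (3). Recovery follows from Lemma 2(a).

(b) Almost surely, no preactivation vanishes at $z_0$, so the network is affine nearby. Consider the derivative in the first coordinate direction. If it is nonzero after layer $i-1$, its image under $H_i$ almost surely has no zero entry. It therefore remains nonzero after layer $i$, unless $h=0$ and every neuron of that layer is inactive. The latter event has probability $2^{-n_i}$.

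Condition on the first $L$ layers, with this derivative nonzero. By Lemma 3, the absolute entries of the derivative of $MG$ are a common positive multiple of independent copies $X_1,\dots,X_m$ of $Y$. Let $s$ be a small constant multiple of $\varepsilon$, and put $K=\{j:X_j>\tau-s\}$. The density bounds for $Y$ give
$$\mathbb P(Y>\tau-s)\le\rho^*+\varepsilon/2,$$
$$\mathbb E\big[Y(1-2\cdot\mathbf 1_{\{Y>\tau-s\}})\big]=-2\,\mathbb E[Y;\tau-s<Y\le\tau]\le-c\varepsilon .$$
By Hoeffding's inequality for sub-Gaussian variables, with probability at least $1-Ce^{-c\varepsilon^2m}$ we have both $|K|\le(\rho^*+\varepsilon)m$ and $\sum_{j\notin K}X_j<\sum_{j\in K}X_j$. Lemma 2(b) finishes the proof. ∎

Recovering the signal places no lower bound on the hidden widths. Recovering the latent vector also requires injectivity, for which the following conditions suffice.

**Corollary 6.** *In Theorem 1(a), the unique minimizer is $z_0$, simultaneously for all $z_0$, in each of the following cases.*

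*(i) $h>0$ and $n_i\ge\min\{n_{i-1},2k+1\}$ for $1\le i\le L$.*

*(ii) $h=0$ and $n_i\ge C\min\{n_{i-1},\,k\log\Lambda,\,bk\log(2bd)\}$ for $1\le i\le L$. Here the failure probability increases by at most $C\sum_{i=1}^Le^{-cn_i}$.*

*Proof.* (i) The differences of values of $G_{i-1}$ lie in finitely many subspaces of dimension at most $\min\{n_{i-1},2k+1\}$. Almost surely, $H_i$ is injective on each of them. The activation is injective too.

(ii) The proof of Theorem 5 applies to $u_{i-1}$, with the same $d,\Lambda,b$ and with $n_{i-1}$ in place of $n_L$. Thus (3) holds for direct observations of layer $i$, with $\varepsilon=0.1$ and $K=\emptyset$. It shows that layer $i$ is injective on the range of $G_{i-1}$. ∎

In particular, for sufficiently large expansion factors, the ReLU theorem of [17] holds for all latent vectors at once, with any prescribed fraction below $\rho^*(0)$.

## 4. Secants of a Random Generative Model

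We use an exact count of linear pieces for narrow networks, and approximate linearity on small balls for wide ones.

### 4.1 Linear pieces

Let $N=n_1+\dots+n_L$. A pattern $\chi\in\{\pm1\}^N$ assigns slope $1$ or $h$ to each neuron. Freezing these slopes turns the preactivations of the homogeneous network into linear forms $\ell_1^\chi,\dots,\ell_N^\chi$ on $\mathbb R^{k+1}$. Each form contains its own bias, so all are almost surely nonzero.

A *cell* is a nonempty set of the form $\{x:\chi_j\ell_j^\chi(x)>0\text{ for all }j\}$. The cells cover the complement of finitely many hyperplanes. On the closure of a cell, $u_i$ equals a linear map $J_i$, which we call a *piece* of $u_i$.

Hanin and Rolnick [8] showed that the average density of linear regions is governed by the total number of neurons. We need a global count of this kind as a tool. It follows from the sign-flipping device familiar from Wendel's theorem.

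**Lemma 7.** *The number $R$ of cells satisfies $\mathbb ER\le\Lambda^{4k}$.*

*Proof.* Fix $\chi$. Let $E_1,\dots,E_L$ be diagonal sign matrices, and let $E_0=I$. The substitution $H_i\mapsto E_iH_iE_{i-1}$, $\delta_i\mapsto E_i\delta_i$ preserves the law of the parameters. Since diagonal matrices commute, it multiplies the frozen forms of layer $i$ by the signs in $E_i$.

Average over all $2^N$ choices of signs. The probability that $\chi$ gives a cell is then $2^{-N}$ times the expected number of regions cut out by its $N$ hyperplanes. Summing over $\chi$ and using $N\le k\Lambda/2$, we obtain
$$\mathbb ER\le\sum_{j\le k+1}\binom Nj\le\Big(1+\frac{eN}{k+1}\Big)^{k+1}\le\Lambda^{4k}.\qquad\blacksquare$$

### 4.2 Wide layers

For $L\ge1$ and a sufficiently large absolute constant $C_0$, set
$$\zeta=C_0\Big(\frac{k\log\Lambda}{\min_{1\le i\le L}n_i}\Big)^{1/4},\qquad \lambda=\frac{(1-h)^2}{1+h^2}.$$
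Set $\zeta=0$ if $L=0$. When $\zeta\le1$, we have $(\kappa_1\cdots\kappa_i)^{-1}\le\zeta$ for $1\le i\le L$. At layer $i$, write
$$\phi(u)=\sigma_h(W_iu)/\kappa_i,\qquad T_u=\operatorname{diag}(\sigma_h'(W_iu))\,W_i/\kappa_i .$$

For nonzero $u,u'$ at angle $\theta$, let $\Omega$ be the set of $g$ for which exactly one of $g\cdot u$ and $g\cdot u'$ is positive. Put $B=\mathbb E[\mathbf 1_\Omega\, gg^{\mathsf T}]$. Integration in the plane of $u,u'$ gives
$$B=\frac\theta\pi I+\frac{\sin\theta}\pi\,(f_-f_-^{\mathsf T}-f_+f_+^{\mathsf T}),$$
where $f_\pm$ is the unit vector along $u/|u|\pm u'/|u'|$. The second term is absent when $\theta\in\{0,\pi\}$. Consequently,
$$0\preceq B\preceq\min(1,2\theta/\pi)I,\qquad v^{\mathsf T}Bv\ge\frac\theta\pi\big(|v|^2-(v\cdot f_+)^2\big)\quad(\theta<\pi). \tag{5}$$

The next lemma is a version of the weight distribution condition of Hand and Voroninski [7], restricted to the range of the preceding layers as in Cocola [5].

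**Lemma 8.** *If $\zeta\le1$, there is an event $\mathcal E$, determined by the first $L$ layers and of probability at least $1-C\Lambda^{-k}$, on which the following holds. Let $1\le i\le L$, and let $V$ be the sum of the ranges of any three pieces of $u_{i-1}$. For all $u,u',v,v'\in V$ with $u,u'\neq0$,*
$$|\phi(u)-\phi(u')|^2\ge\big(\max\{\tfrac12,1-\theta/\pi\}-\zeta\big)|u-u'|^2, \tag{6}$$
$$\Big||T_uv-T_{u'}v'|^2-|v-v'|^2-2\lambda v^{\mathsf T}Bv'\Big|\le\zeta\max(|v|,|v'|)^2, \tag{7}$$
$$\kappa_i^{-2}\sum_{\text{rows }g\text{ of }W_i\text{ in }\Omega}(g\cdot v)^2\le(2\theta+\zeta)|v|^2. \tag{8}$$
*Inequality (6) also holds for $u'=0$, with $\theta=0$.*

The proof is in Appendix A.2.

We now propagate these estimates through the network. Related local estimates appear in [5]. The device in part (b), of considering the last layer at which two inputs are well separated, is also used by Matzberger and Prochno [13].

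**Lemma 9.** *Suppose $\mathcal E$ holds and $d\zeta\le c$.*

*(a) Every piece satisfies $|J_iv|=(1+O(d\zeta))|v|$ for all $v$. Hence $|u_i(x)|=(1+O(d\zeta))|x|$, and $u_i$ is $(1+Cd\zeta)$-Lipschitz.*

*(b) If $|x|=1\ge|x'|$, then $|u_i(x)-u_i(x')|\ge c\min\{|x-x'|,1/(i+1)\}$.*

*(c) Let $x^\circ$ be a unit vector in a cell with pieces $J_i$. If $x,x'$ are within $\varrho\le1/8$ of $x^\circ$, then*
$$|u_L(x)-u_L(x')-J_L(x-x')|\le Cd\sqrt{\varrho+\zeta}\,|x-x'|.$$

*Proof.* (a) Choose $x^\circ$ in the cell and put $u^\circ=u_{i-1}(x^\circ)$. Then
$$J_iv=\big(T_{u^\circ}J_{i-1}v,\ v_{k+1}/(\kappa_1\cdots\kappa_i)\big).$$
Inequality (7) with $v'=0$ gives $|J_iv|^2=(1+O(\zeta))|J_{i-1}v|^2+O(\zeta^2|v|^2)$. Induction proves the first claim and also ensures $u^\circ\neq0$. The other claims follow because $u_i$ is continuous and piecewise linear.

(b) We may assume $i\ge1$. Put $r_j=|u_j(x)-u_j(x')|$. Since $|u_j(x)|\ge1/2$, the angle between these vectors is at most $2\pi r_j$. By (6),
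$$r_{j+1}^2\ge\big(\max\{\tfrac12,1-2r_j\}-\zeta\big)r_j^2 .$$
If $r_j>1/(4i)$, then $r_{j+1}>1/(8i)$. Otherwise, $r_{j+1}^2\ge(1-3/(4i))r_j^2$. Start just after the last index $j<i$ of the first kind, or at $0$ if there is none. Since $(1-3/(4i))^i\ge1/4$, we obtain $r_i\ge\frac12\min\{r_0,1/(8i)\}$.

(c) Let $\epsilon_i=u_i(x)-u_i(x')-J_i(x-x')$. Its last coordinate is zero, and $\epsilon_0=0$. Let $u,u',u^\circ$ be the images of $x,x',x^\circ$ under $u_{i-1}$. The remaining coordinates of $\epsilon_i$ are
$$\big[\phi(u)-\phi(u')-T_{u^\circ}(u-u')\big]+T_{u^\circ}\epsilon_{i-1}.$$
A row $g$ contributes zero to the bracket if it has the same activation state at all three points. Any other row contributes at most $|g\cdot(u-u')|/\kappa_i$ in absolute value.

By (a), the angles from $u^\circ$ to $u$ and $u'$ are at most $C\varrho$. All vectors involved lie in the sum of the ranges of three pieces. Thus (7) and (8) give
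$$|\epsilon_i|\le C\sqrt{\varrho+\zeta}\,|x-x'|+(1+\zeta)|\epsilon_{i-1}|.$$
Iterating proves (c). ∎

### 4.3 The covering estimate

*Proof (of Theorem 5).* The bound with $n_L$ in place of $D$ holds because $S$ lies in the unit sphere of $\mathbb R^{n_L+1}$. This also settles $L=0$.

By Lemma 7 and Markov's inequality, $R\le e^t\Lambda^{4k}$ except with probability $e^{-t}$. The set $S$ lies in $R^2$ subspaces of dimension at most $2k+2$. Therefore
$$\log\mathcal N(S,\gamma)\le2t+8k\log\Lambda+Ck\log(2/\gamma). \tag{9}$$
This proves the bound with $k\log\Lambda$ in place of $D$. It proves the whole theorem if $t\ge k\log\Lambda$.

Suppose $t<k\log\Lambda$. If $\zeta\le1$, we may also assume $\mathcal E$, at a cost of $Ce^{-t}$ in probability. It remains to show that
$$\log\mathcal N(S,\gamma)\le2t+Cbk\log(2bd/\gamma). \tag{10}$$
Fix $\gamma$, and put $\varrho=c(\gamma/d)^2$ with $c$ small.

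*Case $\zeta>\varrho$.* Since $\log\Lambda=b\log(2d\omega_-)$, the definition of $\zeta$ gives
$$\omega_-\le C(d/\gamma)^8\,b\log(2d\omega_-).$$
It follows that $\log(2d\omega_-)\le C\log(2bd/\gamma)$. Now (9) implies (10).

*Case $\zeta\le\varrho$.* Here Lemma 9 applies. Up to sign, every element of $S$ comes from a pair with $|x|=1\ge|x'|$.

First consider pairs with $|x-x'|\le\varrho/2$. Choose a $(\varrho/2)$-net of the unit sphere with at most $(C/\varrho)^{k+1}$ points, all lying in cells. By Lemma 9(b) and (c), the normalized secant is within $Cd\sqrt\varrho\le\gamma/2$ of the range of the piece at a net point. Covering the unit balls of these ranges at radius $\gamma/2$ takes at most $(C/(\varrho\gamma))^{k+1}$ balls in total.

For the remaining pairs, Lemma 9(b) gives $|u_L(x)-u_L(x')|\ge c\varrho$. On this set, the normalized secant is a $(C/\varrho)$-Lipschitz function of $(x,x')$. Its image is covered by $(C/(\varrho\gamma))^{2k+2}$ balls of radius $\gamma$.

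Together these bounds give $\log\mathcal N(S,\gamma)\le Ck\log(2d/\gamma)$, which proves (10). ∎

## 5. Optimality of the Number of Measurements

**Theorem 10.** *Consider either observation model with $h<1$. Suppose $n_i\ge k(2bd)^C$ for $1\le i\le L$, and put $q_0=\min\{k\log2d,\,m\}$. With probability at least $1-C_h/q_0$, problem (1) fails at some $z_0$ with*
$$\Big(\rho^*-c_h\sqrt{q_0/m}\Big)m$$
*outliers.*

For equal widths $n_1=\dots=n_L\ge k(2d)^C$ and $m\ge Ck\log2d$, Theorems 1 and 10 show that the largest correctable fraction lies in
$$\Big[\rho^*-C\sqrt{k\log(2d)/m},\ \ \rho^*-c_h\sqrt{k\log(2d)/m}\Big]$$
with probability at least $1-C_h/(k\log2d)$. Thus none of the three factors in $\varepsilon^{-2}k\log2d$ can be reduced.

We first show that depth creates many separated tangent directions. We then show that one of them has an unusually unfavorable empirical distribution.

Throughout this section we may assume $q_0\ge C_h$, since the theorem is otherwise vacuous. The width assumption makes $d^2\zeta$ smaller than any prescribed absolute constant.

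**Lemma 11.** *On $\mathcal E$, there are at least $e^{c_hk\log2d}$ pairs $(z_a,w_a)$ with the following properties. The point $(z_a,1)$ lies in a cell. The vector $w_a$ is a normalized directional derivative of $z\mapsto u_L(z,1)$ at $z_a$. Finally, $|w_a\pm w_{a'}|\ge1/60$ whenever $a\ne a'$.*

*Proof.* It suffices to obtain $|w_a-w_{a'}|\ge1/30$. Each $w_a$ then has at most one partner with $|w_a+w_{a'}|<1/60$, and discarding at most half the vectors removes all such pairs.

Let $d_0(h)$ be a large constant. If $d<d_0(h)$, use one base point in a cell. Its piece $J_L$ is injective by Lemma 9(a). The unit sphere of $J_L(\mathbb R^k\times\{0\})$ contains at least $2^k$ points at mutual distance at least $1/30$, which is enough.

Now let $d\ge d_0(h)$. Choose at least $(\sqrt d/C)^k$ points $z$ in the centered ball of radius $1/20$, at mutual distance at least $d^{-1/2}$, with each $(z,1)$ in a cell. Take two of them, and let $x,x'$ be the normalizations of $(z,1),(z',1)$. Then $c/\sqrt d\le|x-x'|\le1/10$.

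Let $v_i,v_i'$ be the images of the first coordinate vector under the pieces of $u_i$ at $x,x'$. Their last coordinates vanish. Put $y_i=|v_i-v_i'|^2$, so that $y_0=0$. Let $\theta_i$, $B$ and $f_+$ refer to the pair $u_i(x),u_i(x')$.

By Lemma 9(a) and polarization,
$$|v_i|,|v_i'|=1+O(d\zeta),\qquad |v_i\cdot u_i(x)|\le\tfrac1{20}+Cd\zeta,\qquad |u_i(x)-u_i(x')|\le0.11 .$$
Hence $|v_i\cdot f_+|\le1/4$. Inequality (7) gives
$$y_{i+1}\ge y_i+2\lambda v_i^{\mathsf T}Bv_i'-2\zeta .$$
Since $0\preceq B\preceq I$, we always have $v_i^{\mathsf T}Bv_i'\ge-y_i/4$. If $y_i\le1/100$, then (5) gives
$$v_i^{\mathsf T}Bv_i'\ge\frac{\theta_i}\pi\Big(|v_i|^2-\frac1{16}-\frac{|v_i|}5\Big)\ge\frac{\theta_i}{2\pi}.$$
We conclude that
$$y_{i+1}\ge\frac{y_i}2-2\zeta\ \text{ always},\qquad y_{i+1}\ge y_i+\frac{\lambda\theta_i}\pi-2\zeta\ \text{ if }y_i\le\frac1{100}. \tag{11}$$

By Lemma 9(a) and (b), $\theta_i\ge c\min\{d^{-1/2},1/(i+1)\}-Cd\zeta$. Summing gives $\sum_{i<L}\theta_i\ge c\log d-C$. Since $\lambda>0$, we can choose $d_0(h)$ so that $\lambda\sum_{i<L}\theta_i\ge\pi$.

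By (11), some $y_i$ with $i\le L$ must exceed $1/100$. Starting from the last such index, (11) gives $y_L\ge1/200-2d\zeta\ge1/400$. After normalization, $v_L$ and $v_L'$ are at distance at least $1/30$. ∎

The next lemma transfers Sudakov's inequality to empirical sums. It uses Lindeberg's replacement method for a smoothed maximum, as in Chatterjee [3].

**Lemma 12.** *Let $\xi_a(g)$ be $e^q$ centered random variables with sub-Gaussian norms at most $C$ and mutual $L^2$ distances at least $c$. There are $c_1,c_2,C_1>0$, depending only on these bounds, such that for $1\le q\le c_1m$,*
$$\mathbb P\Big(\max_a\sum_{j=1}^m\xi_a(g_j)\ge c_2\sqrt{mq}\Big)\ge1-C_1/q .$$

*Proof.* Let $Z$ be the maximum. Define $Z^{\mathrm G}$ in the same way, replacing the vectors $(\xi_a(g_j))_a$ by independent centered Gaussian vectors with the same covariance. By (F4), $\mathbb EZ^{\mathrm G}\ge c_0\sqrt{mq}$.

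For $0<\beta\le1$, let $F(x)=\beta^{-1}\log\sum_ae^{\beta x_a}$. Then $\max_ax_a\le F(x)\le\max_ax_a+q/\beta$. Write $\langle\cdot\rangle$ for the average over $a$ with weights proportional to $e^{\beta x_a}$.

The third derivative of $s\mapsto F(x+s\xi)$ is $\beta^2$ times the third central moment of $\xi$ under the tilted weights. For $0\le s\le1$, Jensen's inequality bounds its absolute value by
$$8\beta^2\,\langle|\xi|^3e^{\beta|\xi|}\rangle\,\langle e^{\beta|\xi|}\rangle .$$
If $x$ is independent of $\xi$, this has expectation at most $C\beta^2$, by Cauchy–Schwarz. The same holds for the Gaussian replacement.

Replace the $m$ summands one at a time. The Taylor terms of order at most two have equal expectations, so
$$\mathbb EZ\ge c_0\sqrt{mq}-q/\beta-Cm\beta^2 .$$
Take $\beta=(2/c_0)\sqrt{q/m}$. For small $c_1$, this gives $\mathbb EZ\ge(c_0/4)\sqrt{mq}$.

If $a^*$ is a maximizing index, resampling $g_j$ decreases $Z$ by at most $\xi_{a^*}(g_j)-\xi_{a^*}(g_j')$. Thus (F6) gives
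$$\operatorname{Var}Z\le Cm+\mathbb E\max_a\sum_j\xi_a(g_j)^2\le C(m+q).$$
The last step uses $\mathbb Ee^{c\xi_a^2}\le2$ and Jensen's inequality. Chebyshev's inequality completes the proof. ∎

*Proof (of Theorem 10).* The event $\mathcal E$ fails with probability at most $C\Lambda^{-k}\le C/q_0$. Condition on a realization of the first $L$ layers in $\mathcal E$. Retain $e^q$ pairs from Lemma 11, where $q\ge\max(1,c_hq_0)$ and $\eta=\sqrt{q/m}$ is below a small absolute constant. Put
$$X_a(g)=\sigma_\nu'(g\cdot u_L(z_a,1))\,|g\cdot w_a|,\qquad \xi_a=2\tau\rho^*-\psi(X_a).$$
By Lemma 3, each $X_a$ has the law of $Y$. Hence the $\xi_a$ are centered and uniformly sub-Gaussian.

For $a\ne a'$, consider the event
$$g\cdot u_L(z_a,1)>0,\qquad \tau/2\le|g\cdot w_a|\le\tau,\qquad |g\cdot w_{a'}|\le\tau/4 .$$
The last two conditions hold together with probability at least $c$, because $|w_a\cdot w_{a'}|\le1-c$. By reflection, the first condition halves this probability. On the event, $|\xi_a-\xi_{a'}|\ge\tau/4$.

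Lemma 12 therefore applies. Except with probability $C/q$, some index $a$ satisfies
$$\sum_j\psi(X_a(g_j))\le(2\tau\rho^*-c_2\eta)m. \tag{12}$$
By (F5) and a union bound, except with probability $2e^{-q}$, the empirical distribution functions of all the $X_a$ are uniformly within $\eta$ of that of $Y$.

Fix $a$ satisfying (12), and write $X_j=X_a(g_j)$. Let $K$ index the $l=\lfloor(\rho^*-c_3\eta)m\rfloor$ largest values, where $c_3\le1$. The sets $K$ and $K_\tau$ are nested, so $|K\triangle K_\tau|\le3\eta m$.

By the lower bound on the density of $Y$, fewer than $l$ values exceed $\tau+C\eta$, and more than $l$ exceed $\tau-C\eta$. Thus $|X_j-\tau|\le C\eta$ on $K\triangle K_\tau$. Now (4) and (12) give
$$\sum_{j\notin K}X_j-\sum_{j\in K}X_j\le-c_2\eta m+2\tau c_3\eta m+2\tau+C\eta^2m .$$
Since $\eta^2m=q\ge1$, the right side is negative when $c_3$ and $\eta$ are small enough.

Almost surely, $MG$ is affine near every $z_a$. The $X_j$ are proportional to the absolute entries of one of its directional derivatives there. Lemma 2(b) proves the theorem. ∎

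## 6. Recovery Guarantees for Leaky ReLU with Little Redundancy

The leaky ReLU theorem of [17] permits expansion factors arbitrarily close to $1$, which Theorem 1 does not cover. Their net argument, combined with Lemma 7, gives the following extension.

**Theorem 13.** *Consider direct observations with $h>0$, and let $\alpha,A>0$. Put $p=\min\{n_{d-1},2k+1\}$ and suppose $n\ge(1+\alpha)p$. If $p<n_{d-1}$, suppose also that $k\log\Lambda\le An$. There is $\rho=\rho(h,\alpha,A)>0$ such that (1) corrects $\rho n$ outliers with probability at least $1-3e^{-n}$.*

*Proof.* Except with probability $e^{-n}$, the differences of values of $G_{d-1}$ lie in at most $e^{(2+8A)n}$ subspaces of dimension at most $p$. This follows from Lemma 7 if $p<n_{d-1}$; otherwise one subspace suffices.

On each subspace, $H_d$ has norm at most $T\sqrt n$, except with probability $e^{-cT^2n}$, by (F2) with $T\ge C$. For a fixed unit vector $w$, the volume of the $\ell_1$ ball gives $\mathbb P(\|H_dw\|_1\le2\mu n)\le(C\mu)^n$.

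For $0<\mu<1$, take a $(\mu/T)$-net of the unit sphere of the subspace. It follows that $\|H_dw\|_1\ge\mu n$ on this whole sphere, except with additional probability
$$(3T/\mu)^p(C\mu)^n\le\big(3CT\mu^{\alpha/(1+\alpha)}\big)^n .$$
Choose $T$ large and then $\mu$ small, so that each of the two failure probabilities sums to at most $e^{-n}$ over the subspaces.

For $w=G_{d-1}(z)-G_{d-1}(z_0)$ and $\Delta=G(z)-G(z_0)$, we now have
$$\|\Delta\|_1\ge h\mu n|w|,\qquad \|\Delta_K\|_1\le T\sqrt{|K|n}\,|w| .$$
By Lemma 2(a), every $\rho<(h\mu/2T)^2$ is admissible. ∎

When the widths are nondecreasing, the injectivity argument of Corollary 6(i) makes $z_0$ the unique minimizer.

## 7. Conclusions

For Gaussian generators, the limiting outlier fraction of $\ell_1$ minimization depends only on the slope of the last activation applied before observation. A ReLU output halves the linear threshold. Depth affects the approach to this limit, through an effective dimension of order $k\log2d$ for wide, balanced networks.

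We have not shown that the imbalance parameter $b$ is needed in Theorem 1. Nor do our results give the exact threshold at a fixed finite ratio $m/k$, or an efficient method for solving (1).

## Appendix

### A.1 Proof of Lemma 4

**A pointwise estimate.** We claim that, for every $s>0$,
$$|Q(\alpha,\beta,r)-Q(\alpha',\beta',r')|\le|\beta-\beta'|+\frac{|\beta||\alpha-\alpha'|+\beta^2|r-r'|}{s}+|\beta|\mathbf 1_{\{|\alpha|<2s\}}. \tag{13}$$
The function $Q$ is $1$-Lipschitz in $\beta$, so it suffices to treat $\beta'=\beta$. Both values of $Q$ then lie between $0$ and $\beta$. This proves (13) when $|\alpha|<2s$ or $|\alpha-\alpha'|>s$.

In the remaining case, change $\alpha$ and $r$ one at a time. The first argument stays at least $s$ in absolute value. Away from the kinks,
$$\partial_\alpha Q=\frac{\sigma_\nu'(\alpha+r\beta)-\sigma_\nu'(\alpha)}r,\qquad \partial_rQ=-\frac\alpha r\,\partial_\alpha Q .$$
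Both derivatives vanish unless $|\alpha|\le r|\beta|$. They are therefore bounded by $|\beta|/s$ and $\beta^2/s$, respectively. This proves (13).

**Increments.** Give $\Pi=S\times S\times(0,2]$ the maximum of its three coordinate distances. If $p,p'$ are within $\gamma\le1$, then (13) with $s=\sqrt\gamma$, followed by Cauchy–Schwarz, gives
$$P|f_p-f_{p'}|\le C\gamma^{1/4}. \tag{14}$$
Also $|f_p(g)|\le|g\cdot w|$. Thus $f=f_p-f_{p'}$ satisfies
$$P|f|^i\le(P|f|)^{1/2}(P|f|^{2i-1})^{1/2}\le\gamma^{1/8}C^ii!\qquad(i\ge2).$$
By (F1), with probability at least $1-2e^{-t}$,
$$|P_mf-Pf|\le C\big(\gamma^{1/16}\sqrt{t/m}+t/m\big). \tag{15}$$

**Chaining.** Put $\eta=\sqrt{q/m}$. For $j\ge1$, choose a $2^{-j}$-net $\Pi_j\subseteq\Pi$ with $\log|\Pi_j|\le Cqj$. Let $j_*$ be the least integer with $2^{-j_*}\le\eta^4$, so that $j_*\le C\log(1/\eta)$.

Link each point of $\Pi_j$ to a nearest point of $\Pi_{j-1}$. Apply (F1) on $\Pi_1$ and (15) to all links, with $t$ a large multiple of $qj$. With probability at least $1-Ce^{-q}$,
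$$\max_{p\in\Pi_{j_*}}|P_mf_p-Pf_p|\le C\sum_{j\le j_*}\big(2^{-j/16}\sqrt j\,\eta+j\eta^2\big)\le C\eta. \tag{16}$$

**Points outside the net.** Now set $\gamma=2^{-j_*}$ and $s=\sqrt\gamma$. Apply (F2) to $S$ and to the set of differences $a-a'$ with $a,a'\in S$ and $|a-a'|\le\gamma$. Since $qj_*\le Cm$, with probability at least $1-2e^{-q}$,
$$\sup_{w\in S}|Ww|\le C\sqrt m,\qquad \sup_{a,a'\in S,\ |a-a'|\le\gamma}|W(a-a')|\le C\gamma\sqrt m. \tag{17}$$

The function $|g\cdot w|\mathbf 1_{\{|g\cdot a|<2s\}}$ has mean at most $C\gamma^{1/4}$, and satisfies the moment bounds used for (15). By a union bound, except with probability $Ce^{-q}$, its empirical mean is at most
$$C\big(\gamma^{1/4}+\gamma^{1/16}\sqrt{j_*}\,\eta+j_*\eta^2\big)\le C\eta$$
at every point of $\Pi_{j_*}$.

Given $p'\in\Pi$, choose $p\in\Pi_{j_*}$ within $\gamma$. Average (13) over the rows, and use (17) and Cauchy–Schwarz. This gives
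$$P_m|f_p-f_{p'}|\le C(\gamma+\gamma/s+\eta)\le C\eta .$$
Together with (14) and (16), this proves the lemma. ∎

### A.2 Proof of Lemma 8

Apply Lemma 7 to each initial segment of the network. Except with probability $\Lambda^{-k}$, each $u_i$ has at most $\Lambda^{6k}$ pieces. Conditional on the first $i-1$ layers, there are then at most $\Lambda^{18k}$ subspaces $V$, each of dimension at most $6k$.

Put $\eta=\sqrt{k\log\Lambda/n_i}$. Apply (F3), with $t=20k\log\Lambda$, to the projections of the rows of $W_i$ onto each $V$. A union bound over subspaces and layers defines $\mathcal E$.

Let $f$ be a function that equals a linear form with coefficient vector in $V$ on each of the four sets determined by whether $g\cdot u$ and $g\cdot u'$ are positive. Suppose that $|f(g)|\le|g\cdot v|+|g\cdot v'|$ for some $v,v'\in V$ of norm at most $1$. We claim that on $\mathcal E$,
$$|P_{n_i}f^2-Pf^2|\le C\sqrt\eta. \tag{18}$$

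Each set $\{|f|>y\}$ is a Boolean combination of ten halfspaces. Integrating over levels shows that $\min(f^2,s^2)$ has empirical deviation at most $C\eta s^2$. The remainder satisfies
$$(f^2-s^2)_+\le2\sum_{w=v,v'}\big((g\cdot w)^2-s^2/4\big)_+ .$$
Each summand has mean at most $C/s^2$. It also equals $(g\cdot w)^2-\min((g\cdot w)^2,s^2/4)$, so its empirical deviation is at most $C\eta(1+s^2)$. Taking $s^2=\eta^{-1/2}$ proves (18).

After rescaling, apply (18) to the three functions
$$\sigma_h(g\cdot u)-\sigma_h(g\cdot u'),\qquad \sigma_h'(g\cdot u)\,g\cdot v-\sigma_h'(g\cdot u')\,g\cdot v',\qquad \mathbf 1_\Omega(g)\,g\cdot v .$$
The first is dominated by $|g\cdot(u-u')|$. It remains to compute their second moments, divided by $(1+h^2)/2$.

For the first function, the arc-cosine kernel formula [4] gives
$$|u-u'|^2-\frac{2\lambda}\pi|u||u'|(\sin\theta-\theta\cos\theta).$$
We have $2|u||u'|(1-\cos\theta)\le|u-u'|^2$ and
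$$\sin\theta-\theta\cos\theta=\int_0^\theta s\sin s\,ds\le\min(\theta,\pi/2)(1-\cos\theta).$$
For the last bound, note that the mean of $s$ under the weight $\sin s$ on $[0,\theta]$ increases with $\theta$ and equals $\pi/2$ at $\theta=\pi$. Since $\lambda\le1$, this proves (6).

For the second function, average over $g$ and $-g$. The product of the two slopes then becomes $(1+h^2)/2$ outside $\Omega$ and $h$ on $\Omega$. The normalized second moment is therefore $|v-v'|^2+2\lambda v^{\mathsf T}Bv'$, which proves (7).

For the third function, the normalized second moment is at most $2v^{\mathsf T}Bv\le2\theta|v|^2$, by (5). This proves (8). ∎
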